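# Bias and Resolution Limit of Rounded Stiffness Matrices for Stochastic Elliptic Problems in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic rounding error analysis usually postulates the mean, variance, and independence of rounding errors. We derive their effect from the arithmetic for the problem $-\nabla\cdot(a\nabla v)=f$ on the unit cube in dimension $d\ge3$. The finite-difference matrix with mesh size $1/N$ is rounded entrywise to nearest with unit roundoff $u$, and the stored system is solved exactly. The coefficient is smooth and depends on finitely many random parameters that move its value and gradient nondegenerately. Classical analysis guarantees positive definiteness only for $N\lesssim u^{-1/2}$. We prove that the stored matrix remains spectrally equivalent to the exact one, with high probability, up to $N$ of order $u^{-1}$, and that this order is sharp. At that scale, as long as the stored matrix stays uniformly positive definite relative to the exact one, the computed solution converges to the solution of a different, explicit equation. If the Hessian of $a$ is invertible almost everywhere, this equation has a dense set of inverse-square singularities. Under the same condition, linear quantities of interest have an explicit bias of order $(uN)^2$ in a range of coarser meshes, which is $u^{-2/3}\ll N\ll u^{-1}$ for $d=3$.

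**Keywords.** floating-point arithmetic, probabilistic rounding error analysis, uncertainty quantification, homogenization

**MSC codes.** 65G50, 65N06, 35B27, 35R60

## 1. Introduction

Sparse linear algebra is limited by memory traffic, so it is attractive to store a matrix in low precision and compute with it in higher precision. The saving is especially valuable in uncertainty quantification, where a boundary value problem is solved for many samples of a random coefficient. *How fine can the mesh be for a given storage format, and what systematic error does the format introduce?*

The deterministic answer involves the condition number. Rounding a stiffness matrix with mesh size $1/N$ can change the solution by a relative amount $uN^2$ [8], so the guarantee ends at $N\asymp u^{-1/2}$. This quantization error enters the precision requirements of mixed-precision multigrid [12].

Probabilistic analysis improves on worst-case bounds by treating rounding errors as zero-mean random variables. This is a hypothesis for round-to-nearest [9] and a theorem for stochastic rounding [5]. For the one-dimensional Poisson problem, Babuška and Söderlind [1] found typical errors of order $uN^{3/2}$ under an independent zero-mean model and $uN^2$ under a biased one. Croci and Giles [7] proved dimension-dependent improvements for the heat equation with stochastic rounding. Bhola and Duraisamy [4] developed bounds that account for both bias and variance, and applied them to a stochastic boundary value problem. Their analysis takes the two moments as inputs and assumes independent errors. Error distributions have been derived from input distributions for short programs [6]. In a stiffness matrix, however, about $N^d$ errors are deterministic functions of a few parameters, and they are far from independent.

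In this work we analyze those errors directly. The matrix is rounded once, the stored system is solved exactly, and the coefficient satisfies the smoothness and nondegeneracy conditions of Assumption 2.1. The main contributions are as follows.

1. **A sharp resolution limit.** For $d\ge3$, spectral equivalence holds with high probability for $N\le c/u$ (Theorem 3.6). For $N\sim C/u$ with $C$ large, the stored matrix is indefinite with high probability (Corollary 4.5). The required number of significand bits is thus $\log_2N+O(1)$, half of what the classical bound asks for.

2. **An effective equation.** For $d\ge3$ and $uN\to\tau_*>0$, on the event of uniform positive definiteness, the computed solution converges to the solution of
$$-\nabla\cdot(a\nabla v_*)+\tau_*^2\,(S-W_{\tau_*})\,v_*=f$$
(Theorem 4.4). The measure $S$ lives on the surfaces where a matrix entry crosses a power of two. The potential $W_{\tau_*}\ge0$ records resonances between the mesh and the floating-point numbers.

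3. **A bias law with no fitted parameter.** Suppose also that the Hessian of $a$ is invertible almost everywhere, that $uN\to0$, and that $u^2N^{\min(d,4)}\to\infty$. Then the error in a linear quantity of interest, divided by $(uN)^2$, converges in probability to an explicit limit (Theorem 4.6). Its bulk part is generated by the *variance* of the rounding errors.

4. **A limitation.** In one dimension, with $1<a<2$, the Thomas algorithm run entirely in precision $u$ returns a solution that tends to zero when $u^{-1/2}\ll N\ll u^{-3/4}$ (Proposition 4.7). Randomness in the coefficient therefore need not protect low-precision elimination.

Several ingredients are classical. Fourier expansion of the rounding function is standard in quantization theory [11]. Large oscillating potentials are known to produce attractive effective potentials in periodic [3] and stationary random [2] media, and we use Tartar's oscillating test functions [13]. Lemma 3.2 is an elementary relative of the form bounds in [10]. The new difficulty is that our potential is neither periodic nor mixing, and its resonances must be controlled on all scales at once. To our knowledge, the results above have not been obtained before for deterministic rounding.

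Section 2 describes the setting. Section 3 proves spectral equivalence. Section 4 derives the effective equation and the bias, and Section 5 concludes.

*Notation.* We write $e(t)=\exp(2\pi \mathrm it)$, and $\|\xi\|$ is the sup-norm distance from $\xi$ to $\mathbb Z^d$. The Fourier transform on $\mathbb R$ or $\mathbb Z^d$ is $\mathcal F$. The negative lattice Laplacian $L$ has symbol $\lambda(\xi)=4\sum_i\sin^2\pi\xi_i\asymp\|\xi\|^2$. Throughout,
$$h=1/N,\qquad \tau=uN.$$
Constants in $\lesssim$ may depend on the problem and on an upper bound for $\tau$, but not otherwise on $u$ or $N$. All limits are taken along sequences with $N\to\infty$.

## 2. Background

We use binary arithmetic with $u=2^{-p}$, without underflow or overflow. Put $\ell(t)=2^{k+1}$ for $2^k\le t<2^{k+1}$. Except at ties, the rounding error at $t>0$ is
$$\operatorname{err}(t):=\operatorname{fl}(t)-t=u\ell(t)\,s\Big(\frac{t}{u\ell(t)}\Big),\tag{2.1}$$
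where the sawtooth function $s$ has the Fourier series
$$s(t)=\operatorname{round}(t)-t=\sum_{k\ne0}c_ke(kt),\qquad c_k=\frac{(-1)^k}{2\pi \mathrm ik}.$$

### 2.1. The stochastic boundary value problem

Let $\Omega=(0,1)^d$ and $f\in C(\overline\Omega)$. Let $v\in H_0^1(\Omega)$ solve $-\nabla\cdot(a(x,\theta)\nabla v)=f$.

**Assumption 2.1.** The parameter $\theta$ has a bounded density on a compact box $\Theta\subset\mathbb R^m$. The coefficient $a$ is positive and $C^\infty$ near $\overline\Omega\times\Theta$. At every point of $\overline\Omega\times\Theta$, the derivative of $\theta\mapsto(a,\nabla_xa)$ has rank $d+1$.

This assumption is in force throughout. It holds for positive coefficients $a_0(x)+\theta_0+\sum_{i=1}^d\theta_ix_i$. It also holds for truncated expansions $\exp(a_0+\sum_k\theta_ka_k)$ whose vectors $(a_k,\nabla a_k)$ span $\mathbb R^{d+1}$ at each point.

Grid vectors are indexed by $j\in\{1,\dots,N-1\}^d$ and extended by zero. Functions are identified with their samples at $hj$. For a lattice edge $e$, let $\nabla_ey$ be the difference along $e$ and let $x_e$ be the scaled midpoint. Define
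$$y^TAy=\sum_ea(x_e)(\nabla_ey)^2,\qquad \hat A=\operatorname{fl}(A),\qquad Av_N=h^2f,\qquad \hat A\hat v_N=h^2f.$$
With $E=\hat A-A$, put
$$\eta=\|A^{-1/2}EA^{-1/2}\|_2,$$
so that $(1-\eta)A\preceq\hat A\preceq(1+\eta)A$. The classical bound is $\eta\lesssim uN^2$.

We use the scaled pairing and norms
$$\langle y,z\rangle_h=h^{d-2}\sum_jy_jz_j,\qquad |y|_h^2=\langle Ly,y\rangle_h,\qquad |r|_{-h}=\sup_{|y|_h\le1}\langle r,y\rangle_h .$$
The multilinear interpolant $\mathcal Iy$ satisfies $\|\nabla\mathcal Iy\|_{L^2}\asymp|y|_h$. We regard $F\in H^{-1}(\Omega)$ as the grid functional $y\mapsto\langle F,\mathcal Iy\rangle$. If grid functions $F_N$ are uniformly bounded and converge weakly to $F$, then Rellich's theorem gives
$$|h^2F_N-F|_{-h}\to0.\tag{2.2}$$

### 2.2. Rounding as a potential

Rounding destroys the zero row sums of the stencil. We have $E=E_0+\operatorname{diag}(V)$, where $y^TE_0y=\sum_e\operatorname{err}(a(x_e))(\nabla_ey)^2$ and
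$$V_j=\operatorname{err}\Big(\sum_{e\ni j}a(x_e)\Big)-\sum_{e\ni j}\operatorname{err}(a(x_e)).\tag{2.3}$$
Since $|E_0y|_{-h}\lesssim u|y|_h$, the potential $V$ is the term that matters. Ties in (2.3) have probability zero.

Some condition on the gradient is necessary. If $d=3$ and $a$ is a constant drawn uniformly from $[3/2,7/4]$, then $V=\operatorname{fl}(6a)-6\operatorname{fl}(a)$ is a nonzero multiple of $2u$ with probability bounded below. In that case $\eta\gtrsim uN^2$ for large $N$.

Choose slightly larger boxes $\Omega'$ and $\Theta'$ on which the conditions on $a$ still hold. Choose a smooth cutoff $\zeta$, supported in the interior of $\Omega'$ and equal to one near $\overline\Omega$. Extend $V$ to $\mathbb Z^d$ by multiplying (2.3) by $\zeta(hj)$.

Splitting (2.1) at powers of two writes $V$ as a fixed finite linear combination of fields
$$g[j]:=\zeta(hj)\,g(b(hj,\theta)),\qquad g(t)=H\,1_J(t)\,s(t/H).\tag{2.4}$$
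Here $H/u$ is a fixed constant, and $J$ is a fixed compact interval with endpoints in $H\mathbb Z$. The function $b$ is a half-step translate of $a$ or the average of all $2d$ such translates, so $b\to a$ in $C^\infty$. We use the notation $g[j]$ for other functions $g$ as well. From now on, $\tau$ is bounded and $N$ is large.

## 3. Methodology

We first obtain second moments of the actual rounding errors. A deterministic inequality then reduces spectral equivalence to an estimate of resonances.

### 3.1. Second moments without an error model

**Lemma 3.1 (Almost orthogonality).** *For $d\ge1$, any $g\in L^2(\mathbb R)$, and deterministic $\alpha_j\in\mathbb C$,*
$$\mathbb E\Big|\sum_j\alpha_jg[j]\Big|^2\lesssim\sum_j|\alpha_j|^2\int|\mathcal Fg(\nu)|^2\Big(1+\frac N{1+|\nu|}\Big)^d d\nu .$$

*Proof.* Bound the density of $\theta$ by a smooth function $\varrho$ supported in $\Theta'$. By splitting $\Omega'$ into boundedly many cells, we may assume that all points $hj$ in the sum lie within a small fixed distance of each other. For two such points $x,x'$, consider the phase
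$$\Phi=\nu b(x)-\nu'b(x')=(\nu-\nu')b(x')+\nu(x-x')\cdot\int_0^1\nabla b(x'+t(x-x'))\,dt .$$
The rank condition gives $|\nabla_\theta\Phi|\gtrsim|\nu-\nu'|+|\nu||x-x'|$. Every $\theta$-derivative of $\Phi$ is bounded by a multiple of the same quantity. Repeated integration by parts and symmetry give
$$\Big|\int\varrho\,e(\Phi)\,d\theta\Big|\lesssim(1+|\nu-\nu'|)^{-2}\big(1+\max(|\nu|,|\nu'|)\,|x-x'|\big)^{-d-1}.$$
For Schwartz $g$, use Fourier inversion and $2|\mathcal Fg(\nu)\mathcal Fg(\nu')|\le|\mathcal Fg(\nu)|^2+|\mathcal Fg(\nu')|^2$ to obtain
$$\Big|\int\varrho\,g(b(x))\overline{g(b(x'))}\,d\theta\Big|\lesssim\int|\mathcal Fg(\nu)|^2(1+|\nu||x-x'|)^{-d-1}d\nu .$$
The sum of the last factor over $x'\in h\mathbb Z^d\cap\Omega'$ is $\lesssim(1+N/(1+|\nu|))^d$. Schur's test proves the claim. It extends to $L^2$ because $b(x,\theta)$ has a bounded density. ∎

The function $g$ in (2.4) has little mass at low frequencies. Indeed, $g^2$ is continuous and $g=-\frac12(g^2)'$. The transform of $g^2$ is that of one period, which is $O(H^3)$, times a geometric sum bounded by $1/|\sin\pi H\nu|$. Hence
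$$|\mathcal Fg(\nu)|\lesssim u^2\qquad\text{for }|\nu|\le1/(2H).\tag{3.1}$$

Fix a real even Schwartz function $\rho$ whose transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\rho_R(t)=R\rho(Rt)$. Choose a power of two $R_*\asymp N$ with $R_*\le\min(N,1/(4H))$, and split
$$g=g^{\rm hi}+\sum_{R=1,2,4,\dots,R_*}g_R,\qquad g_1=g*\rho_1,\qquad g_R=g*(\rho_R-\rho_{R/2})\quad(R\ge2).$$
This induces a splitting $V=V^{\rm hi}+V^{\rm lo}$. By (3.1),
$$\|g_R\|_\infty\lesssim u^2R,\qquad\|g_R\|_2^2\lesssim u^4R,\qquad\|g^{\rm hi}\|_\infty+\|g^{\rm hi}\|_2\lesssim u.$$
The spectrum of $g^{\rm hi}$ lies in $|\nu|\ge R_*$. Lemma 3.1 and Parseval's identity therefore give
$$\mathbb E\Big|\sum_j\alpha_jV^{\rm hi}_j\Big|^2\lesssim u^2\sum_j|\alpha_j|^2\tag{3.2}$$
and, for the field $Y_R=g_R[\cdot]$,
$$\mathbb E|\mathcal FY_R(\xi)|^2\lesssim u^4RN^d(N/R)^d,\qquad\mathbb E\int_{\mathbb T^d}|\mathcal FY_R|^2\lesssim u^4RN^d.\tag{3.3}$$

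### 3.2. A deterministic bound for oscillating potentials

From here through Section 4.4, $d\ge3$. For a finitely supported field $Y$, define the seminorms
$$\mathcal B(Y)=\sup_y\frac{|\sum_jY_jy_j^2|}{\sum_e(\nabla_ey)^2},\qquad\mu_i(Y)=\Big(2^{id}\int_{\|\xi\|\le2^{1-i}}|\mathcal FY|^2\Big)^{1/2},\qquad Z_n(Y)=\max_{0\le i\le n/2}\mu_i(Y).$$
Then $\eta\lesssim u+\mathcal B(V)$.

**Lemma 3.2 (Form bound).** *For every $X\ge1$,*
$$\mathcal B(Y)\lesssim X\|Y\|_\infty+\sum_{2^n>X}2^{-n(d/2-1)}Z_n(Y).$$

*Proof.* Write $y=\sum_{i\ge1}y^{(i)}$, where $\mathcal Fy^{(i)}$ is the restriction of $\mathcal Fy$ to $2^{-i-1}<\|\xi\|\le2^{-i}$. The numbers $t_i=2^{-i}\|y^{(i)}\|_2$ satisfy $\sum_it_i^2\lesssim\sum_e(\nabla_ey)^2$.

Let $i\le k$ and $n=i+k$. The product $y^{(i)}y^{(k)}$ has spectrum in $\|\xi\|\le2^{1-i}$, and $\|y^{(k)}\|_\infty\lesssim2^{-kd/2}\|y^{(k)}\|_2$. Applying Cauchy–Schwarz in space or in frequency gives
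$$\Big|\sum_jY_jy_j^{(i)}y_j^{(k)}\Big|\lesssim\min\big(2^n\|Y\|_\infty,\ 2^{-n(d/2-1)}Z_n(Y)\big)\,t_it_k .$$
Use the first bound for $2^n\le X$ and the second otherwise. Finally, $\sum_{i+k=n}t_it_k\le\sum_it_i^2$. ∎

**Lemma 3.3 (Low frequencies).** $(\mathbb E\,\mathcal B(V^{\rm lo})^2)^{1/2}\lesssim\tau^2$.

*Proof.* By (3.3),
$$\mathbb E\,\mu_i(Y_R)^2\lesssim u^4RN^d\min(N/R,2^i)^d\le u^4RN^d(N/R)^{d-1/2}2^{i/2}.$$
Hence $Z_n(Y_R)$ has root mean square $\lesssim u^2N^{d-1/4}R^{3/4-d/2}2^{n/8}$. Apply Lemma 3.2 with $X=N^2R^{-1-1/(2d)}$. The series converges because $d/2>9/8$, and $\mathcal B(Y_R)$ has root mean square $\lesssim\tau^2(R^{-1/(2d)}+R^{-1/8})$. Sum over dyadic $R$. ∎

### 3.3. Resonances and spectral equivalence

For $V^{\rm hi}$, second moments alone lose a power of $\log N$ in the maximum defining $Z_n$. That loss would exclude the critical scale $N\asymp1/u$. We remove it by counting near-resonances of the local frequency $\omega_j=h\nabla b(hj,\theta)/H$.

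**Lemma 3.4 (Resonance count).** *For integers $k\ge1$, let*
$$M_k=\sup_{r>0}\,(rN)^{-d}\,\#\{j:hj\in\Omega',\ \|k\omega_j\|\le r\}.$$
*Then $\mathbb P(M_k>t)\lesssim1/t$, uniformly in $k$.*

*Proof.* Put $B=kh/H\gtrsim1$ and $\Sigma_j=\{\theta\in\Theta':B\nabla b(hj,\theta)\in\mathbb Z^d\}$. This is a union of $O(B^d)$ level sets of a uniformly submersive map, each of $(m-d)$-dimensional volume $O(1)$. Thus the measure $\mathfrak m=N^{-d}\sum_j\operatorname{vol}|_{\Sigma_j}$ has mass $O(B^d)$.

Radii above a small constant contribute $O(1)$ to $M_k$. For smaller $r$, suppose that $\theta\in\Theta$ and $\|k\omega_j\|\le r$. By the implicit function theorem, $\Sigma_j$ has volume $\gtrsim(r/B)^{m-d}$ in the ball of radius $Cr/B$ about $\theta$. Consequently $M_k\lesssim1+B^{-d}\mathfrak m^*(\theta)$, where $\mathfrak m^*$ is the Hardy–Littlewood maximal function. The weak $(1,1)$ inequality finishes the proof. ∎

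**Lemma 3.5 (High frequencies).** *With $w_n=1+\log_+(2^n/(uN^2))$,*
$$\mathbb E\,Z_n(V^{\rm hi})\lesssim uN^{d/2}w_n^{1/2}.$$

*Proof.* It suffices to treat one field (2.4). Choose a power of two $K_*\asymp\sqrt N$ and put $\beta=1_J*\rho_{K_*}$. For dyadic $K\le K_*$, let
$$\gamma_K(t)=H\beta(t)\sum_{K\le|k|<2K}c_ke(kt/H).$$
These functions have spectrum in $|\nu|\gtrsim N$, and $\|\gamma_K\|_2^2\lesssim u^2/K$.

*The remainder.* The function $g^{\rm hi}-\sum_K\gamma_K$ also has spectrum in $|\nu|\gtrsim N$. Its squared norm is $\lesssim u^2/K_*$, because $\|1_J-\beta\|_2^2\lesssim1/K_*$, $\sum_{|k|\ge K_*}|c_k|^2\lesssim1/K_*$, and $\|g-g^{\rm hi}\|_2^2\lesssim u^4N$. By Lemma 3.1, it contributes $\lesssim uN^{d/2}((n+1)/K_*)^{1/2}$ to $\mathbb EZ_n$. This is acceptable since $n+1\lesssim w_n\log N$.

*Extreme scales.* Fix $K$ and write $Y=\gamma_K[\cdot]$. Call $i$ *intermediate* if
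$$2^i\ge C_0K^4\qquad\text{and}\qquad4^i\le uN^2/K,$$
where $C_0$ is a large constant. Only $O(w_n\log2K)$ indices $i\le n/2$ are not intermediate. Each has $\mathbb E\mu_i(Y)^2\lesssim u^2N^d/K$ by Lemma 3.1. Together they contribute $\lesssim uN^{d/2}(w_n\log(2K)/K)^{1/2}$, which is summable over dyadic $K$.

*Intermediate scales.* Let $\sigma=2^{-i}$. Fix a smooth even bump $\Gamma\ge0$ with sufficiently small support. The kernel $\Gamma_\sigma(j)=\sigma^d\Gamma(\sigma j)$ has transform bounded below on $\|\xi\|\le2\sigma$, so
$$\mu_i(Y)\lesssim\sigma^{-d/2}\|\Gamma_\sigma*Y\|_2 .$$
Linearize the phase $kb/H$ at $hj$. The $k$th term of $(\Gamma_\sigma*Y)_j$ takes the form
$$Hc_k\sum_{j'}\sigma^dF(\sigma j')\,e(k\,j'\cdot\omega_j).$$
The amplitude $F$ has fixed compact support and uniformly bounded derivatives of each order, because $K_*h/\sigma\lesssim1$ and $(K/H)(h/\sigma)^2\lesssim1$. Poisson summation gives
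$$|(\Gamma_\sigma*Y)_j|\lesssim\frac uK\sum_{1\le k<2K}\Big(1+\frac{\|k\omega_j\|}\sigma\Big)^{-d}\lesssim\frac uK\sum_{l\ge0}2^{-ld}\mathcal N_j(2^l\sigma),\tag{3.4}$$
where $\mathcal N_j(r)=\#\{1\le k<2K:\|k\omega_j\|\le r\}$. The left side vanishes unless $hj\in\Omega'$.

Suppose $r<1/(4K)$. If $k$ and $k'$ are both counted, with nearest integer vectors $z$ and $z'$, then $|k'z-kz'|_\infty<1$. Thus $z/k=z'/k'$. All counted integers are therefore multiples of one denominator $k_0<2K$, and they satisfy $(k/k_0)\|k_0\omega_j\|\le r$. Hence
$$\sum_j\mathcal N_j(r)^2\le\sum_{k_0<2K}\ \sum_{j:\,\|k_0\omega_j\|\le r}\frac{r^2}{\|k_0\omega_j\|^2}\lesssim(rN)^d\sum_{k_0<2K}M_{k_0}.$$
The last step is a dyadic summation that uses $d>2$.

The terms with $2^l\sigma\ge1/(4K)$ contribute $O(K(K\sigma)^d)=O(\sigma^{d/2})$ to the last sum in (3.4). Thus, simultaneously for all intermediate $i$,
$$\mu_i(Y)\lesssim\frac{uN^{d/2}}K\Big(1+\sum_{k<2K}M_k\Big)^{1/2}.$$
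Lemma 3.4 gives $\mathbb EM_k^{3/4}\lesssim1$. By Jensen's inequality and subadditivity of $t^{3/4}$,
$$\mathbb E\Big(\sum_{k<2K}M_k\Big)^{1/2}\le\Big(\sum_{k<2K}\mathbb EM_k^{3/4}\Big)^{2/3}\lesssim K^{2/3}.$$
The resulting bound $uN^{d/2}K^{-1/3}$ is summable over dyadic $K$. ∎

**Theorem 3.6 (Spectral equivalence).** *Let $d\ge3$ and let Assumption 2.1 hold. For all $N\ge2$ with $\tau=uN\le1$,*
$$\mathbb E\,\eta\le C\tau\log^{1/d}(2/\tau).$$
*In particular, for each $\varepsilon>0$ there is $c>0$ such that $\frac12A\preceq\hat A\preceq\frac32A$ with probability at least $1-\varepsilon$ whenever $N\le c/u$.*

*Proof.* For bounded $N$, the classical bound suffices. Otherwise put $l=\log(2/\tau)$ and $X=Nl^{1/d}$. Lemmas 3.2 and 3.5 give
$$\mathbb E\,\mathcal B(V^{\rm hi})\lesssim uX+uN^{d/2}X^{1-d/2}l^{1/2}\lesssim\tau l^{1/d}.$$
Add Lemma 3.3 and the $O(u)$ contribution of $E_0$. The last assertion follows from Markov's inequality. ∎

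## 4. Uncertainty due to floating-point arithmetic in stochastic boundary value problems

### 4.1. The effective potentials

The first potential comes from the jump in floating-point spacing at powers of two:
$$S=\frac18\sum_{k\in\mathbb Z}4^k\big[\,2d\,\delta(a-2^k)-\delta(2da-2^k)\,\big].\tag{4.1}$$
Here $\delta(F)$ is surface measure on $\{F=0\}$ divided by $|\nabla F|$. Only finitely many levels occur. Since $\nabla_\theta a\ne0$, parametric transversality shows that they are almost surely regular. By the trace theorem, $\langle S,yz\rangle$ is then a bounded form on $H_0^1$.

For the second potential, put $D=\ell(2da)$ and $q=D/\ell(a)$. The integer $q$ is a power of two. The local profile of (2.3) is
$$U(t;\omega)=s(2dt)-\frac1q\sum_{i=1}^d\sum_\pm s\big(q(t\pm\omega_i/2)\big).$$
It has period one in $t$, period two in each $\omega_i$, and mean zero in $t$. For $k\neq0$, its Fourier coefficients in $t$ are
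$$U_k(\omega)=\frac1{\pi \mathrm ik}\Big[d\,(-1)^{k/(2d)}1_{2d\mid k}-(-1)^{k/q}1_{q\mid k}\sum_{i=1}^d\cos\pi k\omega_i\Big].$$
Define
$$W(x,\omega)=\frac{D^2}a\sum_{k\ne0}\frac{|U_k(\omega)|^2}{\lambda(k\omega)},\qquad W_{\tau_*}(x)=W\Big(x,\frac{\nabla a(x)}{\tau_*D(x)}\Big).\tag{4.2}$$
We record three properties.

*Integrability.* Almost surely $W_{\tau_*}\in L^r(\Omega)$ for $1\le r<d/2$. Indeed, $\nabla a(x,\theta)$ has bounded range and bounded density, so $\mathbb E\lambda(k\omega)^{-r}$ is bounded uniformly in $x$ and $k$ at $\omega=\nabla a/(\tau_*D)$. Now use $|U_k|\lesssim1/|k|$ and Minkowski's inequality. In particular, $W_{\tau_*}\in L^{2d/(d+2)}\subset H^{-1}$.

*Singularities.* Let $k$ be an odd multiple of $2d$, and let $k\omega$ be an integer vector with odd first coordinate. Then $U_k(\omega)\ne0$, because either $q\nmid k$, or $q=2d$ and one of the cosines equals $-1$. Such $\omega$ are dense. Hence, in any open set where $\nabla^2a$ is invertible, there is a dense set of points $x_0$ near which $W_{\tau_*}(x)\ge c(x_0)|x-x_0|^{-2}$ with $c(x_0)>0$.

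*Average.* The mean of $W(x,\omega)$ over $\omega\in(\mathbb R/2\mathbb Z)^d$ is
$$\overline W=\frac{G\,\ell(2da)^2+(4dG-1)\,\ell(a)^2}{12\,a},\qquad G=\int_{\mathbb T^d}\frac{d\xi}{\lambda(\xi)}.\tag{4.3}$$
To see this, substitute $\xi=k\omega$. Each mixed term changes sign under a shift $\xi_i\mapsto\xi_i+1$, and $\sum_i\cos^2\pi\xi_i=d-\lambda(\xi)/4$. Summing over $k$ gives (4.3). For $d=3$, Watson's integral [14] gives $G=0.2527\ldots$.

### 4.2. A local corrector

The resonances make the inverse Laplacian of $V$ hard to use directly. We replace it by $n$ steps of damped Jacobi iteration. Let
$$P=1-\frac L{4d},\qquad\chi=\frac1{4d}\sum_{i=0}^{n-1}P^iV.$$
Then $V-L\chi=P^nV$ and $\|\chi\|_\infty=O_n(u)$. The map $V\mapsto\chi$ is a convolution with finite support. Its symbol $G_n$ is nonnegative and increases to $1/\lambda$.

For $\phi\in C_c^\infty(\Omega)$, define the corrector $\psi=\phi\chi/a$. We also write
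$$\|Y\|_*^2=h^{d-2}\int_{\mathbb T^d}|\mathcal FY|^2/\lambda,$$
so that $|\phi Y|_{-h}\lesssim\|Y\|_*$. Constants may now depend on $\phi$.

**Lemma 4.1 (Corrector equation).** *We have $|A\psi-\phi L\chi|_{-h}=O_n(u)$. Moreover, $|\psi|_h=O_n(\tau)$ and $|\psi|_h\lesssim\|V\|_*+O_n(u)$.*

*Proof.* Let a bar denote the average over the endpoints of an edge. The discrete product rule gives
$$a(x_e)\nabla_e\psi=\bar\phi_e\nabla_e\chi+O_n(uh).$$
This proves both bounds on $|\psi|_h$, since $\lambda G_n^2\le1/\lambda$. It also gives
$$y^TA\psi=\sum_e\nabla_e\chi\,\nabla_e(\phi y)-\sum_e\bar y_e\nabla_e\chi\,\nabla_e\phi+O_n(uh)\sum_e|\nabla_ey|.$$
The first sum is $y^T(\phi L\chi)$. Summation by parts bounds the second by $O_n(u)(h\sum|\nabla_ey|+h^2\sum|y_j|)$. Multiply by $h^{d-2}$ and apply the Cauchy–Schwarz and Poincaré inequalities. ∎

**Lemma 4.2 (Linear term).** *We have $\mathbb E\|V^{\rm lo}\|_*^2\lesssim\tau^4$ and $\mathbb E\|P^nV^{\rm hi}\|_*^2\lesssim\tau^2\varepsilon_n$, where $\varepsilon_n\le G$ and $\varepsilon_n\to0$. For each fixed $n\ge0$,*
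$$|\tau^{-2}\phi P^nV^{\rm lo}-S\phi|_{-h}\to0\quad\text{in probability}.$$

*Proof.* The bound on $V^{\rm hi}$ follows from (3.2), with $\varepsilon_n=\int(1-\lambda/(4d))^{2n}/\lambda$. For the low frequencies, split the integral at $\|\xi\|=R/N$ and use the two bounds in (3.3). This gives $\mathbb E\|Y_R\|_*^2\lesssim\tau^4/R$. Thus the part of $\tau^{-2}V^{\rm lo}$ with $R>R_0$ has root mean square norm $O(R_0^{-1/2})$, and $P^n$ does not increase this norm.

The remaining part consists of the fields $(g*\rho_{R_0})[\cdot]$. Since $g^2/H^2$ converges weakly to $1_J/12$,
$$H^{-2}g*\rho_{R_0}=-\tfrac12H^{-2}g^2*\rho_{R_0}'\longrightarrow-\tfrac1{24}(1_J)'*\rho_{R_0}$$
uniformly. Summing over the intervals $J$, the error function contributes the mollification of $-\frac1{24}(\ell^2)'=-\frac18\sum_k4^k\delta_{2^k}$.

After division by $u^2$, this part of $V$ therefore converges uniformly near $\overline\Omega$ to a smooth function $S_{R_0}$, namely (4.1) mollified in the variable $a$. The same is true after applying $P^n$, so (2.2) applies.

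Finally, $S_{R_0}\phi\to S\phi$ in $H^{-1}$ almost surely. This follows from the coarea formula, because $t\mapsto\int_{a=t}\phi y/|\nabla a|$ is Hölder continuous near a regular level, with norm $\lesssim\|y\|_{H^1}$. Let $N\to\infty$ and then $R_0\to\infty$. ∎

**Lemma 4.3 (Quadratic term).** *Suppose that $uN^2\to\infty$ and that either*

*(a) $\tau\to\tau_*>0$, or*

*(b) $\tau\to0$ and $\det\nabla^2a\ne0$ for almost every $(x,\theta)$.*

*For almost every $\theta$ and each $n$, the bounded grid functions $V\chi/(u^2a)$ converge weakly to a function $W^{(n)}$. As $n\to\infty$, these functions increase to $W_{\tau_*}$ in case (a) and to $\overline W$ in case (b).*

*Proof.* The level sets in (4.1) are closed null sets, so we may work in an open set where $D$ and $q$ are constant. In this proof put
$$t_j=\frac{a(hj)}{uD}\bmod1,\qquad\omega_j=\frac{\nabla a(hj)}{\tau D}\bmod2 .$$

The empirical measure of $(hj,\omega_j)$ converges to a measure $\mathfrak n$. In case (a), $\mathfrak n$ is the image of $dx$ on the graph of $\nabla a/(\tau_*D)$. In case (b), it is the product of $dx$ and the uniform measure. To verify the latter, test against a smooth function of $x$ times a nontrivial character in $\omega$. The Riemann sum differs from the integral by $O(h/\tau)=o(1)$. The integral tends to zero by the Riemann–Lebesgue lemma, because the image of $dx$ under $\nabla a$ is absolutely continuous.

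In both cases, $k\omega\notin\mathbb Z^d$ for all $k\ne0$ holds $\mathfrak n$-almost everywhere. In case (a), this is true for almost every $\theta$ by Fubini's theorem.

Partition the lattice into blocks of fixed side $B$. On a block, $\omega_j$ is constant and $t_j$ is affine with slope $\omega_j$, up to errors $O(B^2/(uN^2))$. For $k\ne0$, the block average of $e(kt_j)$ is therefore at most $\min(1,1/(B\|k\omega_j\|))+o(1)$ in modulus. Let $N\to\infty$ and then $B\to\infty$. Weyl's criterion shows that $(hj,\omega_j,t_j)$ equidistributes with respect to $\mathfrak n\times dt$.

For a fixed shift $j'$, Taylor expansion in (2.3) gives
$$V_{j+j'}=uD\,U(t_j+j'\cdot\omega_j;\omega_j),$$
up to $o(1)$ perturbations of the arguments of $s$. The discontinuities of $s$ have limiting measure zero. Hence $V\chi/u^2$ converges weakly to the conditional $\mathfrak n$-average, given $x$, of $D^2\sum_k|U_k(\omega)|^2G_n(k\omega)$. Monotone convergence completes the proof. ∎

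### 4.3. The equation solved at the resolution limit

Define the form
$$\mathfrak a(\phi,y)=\int_\Omega a\nabla\phi\cdot\nabla y+\tau_*^2\langle(S-W_{\tau_*})\phi,y\rangle,\qquad\phi\in C_c^\infty(\Omega),\ y\in H_0^1(\Omega).$$
Call the effective problem *well posed* if $\mathfrak a$ extends to a bounded coercive form on $H_0^1$. It then has a unique solution $v_*\in H_0^1$ satisfying
$$-\nabla\cdot(a\nabla v_*)+\tau_*^2(S-W_{\tau_*})v_*=f.\tag{4.4}$$

**Theorem 4.4 (Effective equation).** *Let $d\ge3$, let Assumption 2.1 hold, and let $uN\to\tau_*\in(0,\infty)$. Fix $c,\varepsilon>0$. With probability tending to one, the following implication holds: if $\hat A\succeq cA$, then (4.4) is well posed and*
$$\|\mathcal I\hat v_N-v_*\|_{L^2(\Omega)}\le\varepsilon.$$

By Theorem 3.6, the condition $\hat A\succeq A/2$ holds with probability $1-O(\tau_*\log^{1/d}(2/\tau_*))$ for small $\tau_*$.

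*Proof.* Fix $\phi\in C_c^\infty(\Omega)$. By Lemma 4.1,
$$\hat A(\phi-\psi)=A\phi+\phi P^nV-\phi V\chi/a+r,\qquad|r|_{-h}=O_n(u).$$
We identify the three main terms in the norm $|\cdot|_{-h}$.

- The first converges to $-\nabla\cdot(a\nabla\phi)$, by consistency and (2.2).
- The second converges in probability to $\tau_*^2S\phi$, up to an error of root mean square $O(\varepsilon_n^{1/2})$, by Lemma 4.2.
- The third converges to $-\tau_*^2W^{(n)}\phi$, by Lemma 4.3 and (2.2). Also, $W^{(n)}\to W_{\tau_*}$ in $L^{2d/(d+2)}$ almost surely.

Let $n$ grow sufficiently slowly with $N$, and put $\phi_N=\phi-\psi$. Then $\|\phi_N-\phi\|_\infty\to0$, the norms $|\phi_N|_h$ are bounded in probability, and
$$|\hat A\phi_N-\mathfrak a(\phi,\cdot)|_{-h}\to0\quad\text{in probability}.\tag{4.5}$$
Approximating $\mathfrak a(\phi,\cdot)\in H^{-1}$ by elements of $L^2$ shows that $\mathfrak a(\phi,\mathcal I\phi_N)\to\mathfrak a(\phi,\phi)$ in probability. Therefore
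$$\langle\hat A\phi_N,\phi_N\rangle_h\to\mathfrak a(\phi,\phi)\quad\text{in probability}.\tag{4.6}$$
Since $A$ is positive and $\psi\to0$ uniformly, we also have
$$\langle A\phi_N,\phi_N\rangle_h\ge\langle A\phi,\phi\rangle_h-2\langle A\phi,\psi\rangle_h=\int a|\nabla\phi|^2+o(1).\tag{4.7}$$

Every subsequence has a further subsequence along which (4.5) and (4.6) hold almost surely for a countable dense family of $\phi$. Fix a $\theta$ for which they hold and for which $\hat A\succeq cA$ infinitely often, and restrict to those indices.

By (4.6) and (4.7), $\mathfrak a(\phi,\phi)\ge c\int a|\nabla\phi|^2$. The form of $S$ is bounded and $W_{\tau_*}\ge0$, so this also gives $\int W_{\tau_*}\phi^2\lesssim\int|\nabla\phi|^2$. Hence (4.4) is well posed.

The functions $\mathcal I\hat v_N$ are bounded in $H_0^1$. By (4.5), every weak limit $y$ satisfies
$$\mathfrak a(\phi,y)=\lim\langle\hat A\phi_N,\hat v_N\rangle_h=\lim\langle\phi_N,h^2f\rangle_h=\int f\phi .$$
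Thus $y=v_*$, and the convergence is strong in $L^2$. The indicator that the stated implication fails therefore tends to zero almost surely along the further subsequence. This proves the theorem. ∎

The limit can differ from the intended solution by a fixed amount. For example, if $S=0$ and $f\ne0$, the variational principle gives
$$\int fv_*\ge\int fv+\tau_*^2\int W_{\tau_*}v^2>\int fv .$$

**Corollary 4.5 (The resolution limit is sharp).** *Let $d\ge3$ and let Assumption 2.1 hold. For each $\varepsilon>0$ there is $C$ such that, whenever $uN\to\tau_*\in[C,\infty)$,*
$$\liminf\,\mathbb P(\hat A\text{ has a negative eigenvalue})\ge1-\varepsilon .$$

*Proof.* We claim that $\tau_*^2W_{\tau_*}(x)\to\infty$ as $\tau_*\to\infty$ wherever $\nabla a(x)\ne0$. Since $\lambda\le4d$, it suffices to show $\sum_k|U_k(\omega)|^2\gtrsim|\omega|_\infty$ for small $\omega$.

If $2d$ is not a power of two, then $|U_q(\omega)|\to d/(\pi q)$ as $\omega\to0$. Otherwise $q=2d$, and $|U_k|\ge1/(\pi k)$ for all multiples $k$ of $q$ with $\frac12\le k|\omega|_\infty\le1$. The claim follows in both cases.

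For almost every $\theta$, we have $\nabla a\ne0$ almost everywhere. Moreover, a fixed countable family of bump functions contains some $\phi\neq0$ supported away from the surfaces in (4.1). By Fatou's lemma, $\mathfrak a(\phi,\phi)<0$ for all sufficiently large $\tau_*$. Thus, for large $C$ and $\tau_*\ge C$, a fixed finite subfamily contains such a $\phi$ with probability at least $1-\varepsilon$. Apply (4.6), whose proof did not use positive definiteness of $\hat A$. ∎

### 4.4. Bias below the resolution limit

Let $w\in C(\overline\Omega)$, and consider
$$Q_N=h^d\sum_jw(hj)(v_N)_j,\qquad\hat Q_N=h^d\sum_jw(hj)(\hat v_N)_j .$$
The choice $w=1$ is the analogue of the quantity studied in [4]. Let $z\in H_0^1$ solve $-\nabla\cdot(a\nabla z)=w$.

**Theorem 4.6 (Bias law).** *Let $d\ge3$, let Assumption 2.1 hold, and suppose that $\det\nabla^2a\ne0$ for almost every $(x,\theta)$. If $uN\to0$ and $u^2N^{\min(d,4)}\to\infty$, then $\hat A$ is invertible with probability tending to one, and*
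$$\frac{\hat Q_N-Q_N}{(uN)^2}\longrightarrow\int_\Omega\overline W\,v\,z\,dx-\langle S,vz\rangle\qquad\text{in probability},$$
*with $S$ and $\overline W$ given by (4.1) and (4.3).*

*Proof.* The hypotheses imply $uN^{(2-d/2)_+}=o(\tau^2)$. Put $z_N=A^{-1}h^2w$. The resolvent identity gives
$$\hat Q_N-Q_N=-\langle Ev_N,z_N\rangle_h+\langle Ez_N,\hat A^{-1}Ev_N\rangle_h .$$
By Theorem 3.6, $\eta\to0$ in probability. Replacing $\hat A^{-1}$ by $A^{-1}$ costs $O(\eta)|Ev_N|_{-h}|Ez_N|_{-h}$, which is $o(\tau^2)$ in probability by Step 2 below. It remains to find the limit of $B_N(v_N,z_N)$, where
$$B_N(y,y')=\tau^{-2}\big(-\langle Ey,y'\rangle_h+\langle Ey',A^{-1}Ey\rangle_h\big).$$

*Step 1: fixed test functions.* Let $\phi,\phi'\in C_c^\infty(\Omega)$. In $\langle E\phi,\phi'\rangle_h$, the part $E_0$ contributes $O(u)$. By (3.2), $V^{\rm hi}$ contributes root mean square $O(uN^{2-d/2})$. Both are $o(\tau^2)$. Lemma 4.2 with $n=0$ now gives $\tau^{-2}\langle E\phi,\phi'\rangle_h\to\langle S,\phi\phi'\rangle$ in probability.

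By Lemmas 4.1 and 4.2, $|E\phi-A\psi|_{-h}$ has root mean square $O(\tau\varepsilon_n^{1/2}+\tau^2)+O_n(u)$, while $|E\phi'|_{-h}$ has root mean square $O(\tau)$. We may therefore replace $A^{-1}E\phi$ by $\psi$ if we let $N\to\infty$ and then $n\to\infty$. Lemma 4.3 gives
$$\tau^{-2}\langle E\phi',\psi\rangle_h=h^d\sum_j\frac{\phi\phi'V\chi}{u^2a}+O_n(h)\longrightarrow\int W^{(n)}\phi\phi'.$$
Thus $B_N(\phi,\phi')\to\langle\overline W-S,\phi\phi'\rangle$ in probability.

*Step 2: vectors that depend on $\theta$.* By Lemma 3.3, the form of $E-\operatorname{diag}(V^{\rm hi})$ has norm $O(\tau^2)$ in probability. For deterministic $y,y'$, (3.2) gives
$$\mathbb E|V^{\rm hi}y|_{-h}^2\lesssim Gh^{d-2}u^2\|y\|_2^2\lesssim\tau^2|y|_h^2,$$
$$\mathbb E\langle V^{\rm hi}y,y'\rangle_h^2\lesssim h^{2d-4}u^2\|y\|_4^2\|y'\|_4^2\lesssim\tau^4|y|_h^2|y'|_h^2 .$$
The last step uses the discrete Sobolev bound $\|y\|_4^2\lesssim N^{(2-d/2)_+}\sum_e(\nabla_ey)^2$.

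Now let $y(\theta)$ and $y'(\theta)$ have all $\theta$-derivatives up to order $m$ bounded in $|\cdot|_h$, and suppose that $\sup_\theta|y|_h\le\delta\lesssim1$. Hilbert-valued functions on $\Theta$ satisfy
$$\sup_\Theta|F|\lesssim\|F\|_{L^2(\Theta)}^{1/2}\|F\|_{H^m(\Theta)}^{1/2}.$$
Apply this in an auxiliary variable $\theta'$ to $V^{\rm hi}(\theta)y(\theta')$ and to $\langle V^{\rm hi}(\theta)y(\theta'),y'(\theta')\rangle_h$. Taking expectations in $\theta$ bounds the suprema by $O(\tau\delta^{1/2})$ and $O(\tau^2\delta^{1/2})$, respectively. Setting $\theta'=\theta$, we obtain
$$|Ey|_{-h}=O(\tau\delta^{1/2}),\qquad B_N(y,y')=O(\delta^{1/2})\tag{4.8}$$
in probability, uniformly in $N$. The vectors $v_N$ and $z_N$ have the required derivative bounds, as one sees by differentiating their equations in $\theta$.

*Step 3: approximation.* The solutions $v(\theta)$ and $z(\theta)$ form a compact subset of $H_0^1$. Choose a finite-dimensional subspace of $C_c^\infty(\Omega)$ that comes within $\delta$ of each of them. Let $\Pi$ be the $|\cdot|_h$-orthogonal projection onto its samples.

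Stability and consistency give $|v_N-\phi|_h\lesssim\|v-\phi\|_{H^1}+o(1)$, uniformly in $\theta$ and in $\phi$ from bounded subsets of this subspace. Hence $|v_N-\Pi v_N|_h\lesssim\delta$ for large $N$, and $\Pi v_N$ samples a function within $O(\delta)$ of $v$ in $H_0^1$. The same holds for $z_N$.

Since $\Pi$ is a contraction independent of $\theta$, (4.8) shows that $B_N(v_N,z_N)-B_N(\Pi v_N,\Pi z_N)=O(\delta^{1/2})$ in probability. Step 1 applies to a basis of the subspace, and the limiting form is almost surely bounded on $H_0^1$. Let $\delta\to0$. ∎

The quantities $u^2\ell(2da)^2/12$ and $u^2\ell(a)^2/12$ are the local variances of the diagonal and off-diagonal rounding errors. Formula (4.3) thus converts variance into bias. For example, if $d=3$ and $4/3<a<2$, then $S=0$, and under the hypotheses of the theorem
$$\frac{\hat Q_N-Q_N}{(uN)^2}\longrightarrow\frac{76G-1}3\int_\Omega\frac{vz}a\,dx\approx6.07\int_\Omega\frac{vz}a\,dx .$$
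For positive $f$ and $w$, the stored system then overestimates the quantity of interest with probability tending to one.

### 4.5. Thomas algorithm in working precision

Theorems 4.4 and 4.6 are unaffected by rounding the right-hand side, or by a solver with normwise backward error $o(u^2)$. These change the solution by $O(u)$ and $o(\tau^2)$ in $|\cdot|_h$, respectively. Elimination in precision $u$ can behave quite differently, as the algorithm used in [4] shows.

**Proposition 4.7 (Collapse of the Thomas algorithm).** *Let $d=1$, let Assumption 2.1 hold, and suppose that $1<a<2$ on $\overline\Omega\times\Theta$. Solve the stored system by the Thomas algorithm in Doolittle form, rounding every operation separately to nearest. If $uN^2\to\infty$ and $u^{3/2}N^2\to0$, then with probability tending to one the output has maximum norm $O(1/(uN^2))$.*

*Proof.* Let $\alpha_i=\operatorname{fl}(a((i-\frac12)h))$. For small $u$, these numbers lie in $[1+\gamma,2-\gamma]$ for a fixed $\gamma>0$. The diagonal entries are $\beta_i=\alpha_i+\alpha_{i+1}+V_i$. The pivots satisfy
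$$p_1=\beta_1,\qquad l_i=\operatorname{fl}(\alpha_i/p_{i-1}),\qquad p_i=\operatorname{fl}(\beta_i-\operatorname{fl}(l_i\alpha_i)).$$
Put $\sigma_i=p_i-\alpha_{i+1}$ and $\epsilon=(\gamma u/2)^{1/2}$. Then $\sigma_1\ge\frac12$. If $\sigma_{i-1}>\epsilon$, the standard error bounds give
$$\sigma_i\ge\frac{\alpha_i\sigma_{i-1}}{\alpha_i+\sigma_{i-1}}-O(u)\ge\tfrac34\epsilon .$$

If instead $0\le\sigma_{i-1}\le\epsilon$, the quotient lies in $(\frac12,1]$ and has rounding error at most $u/2$. Therefore
$$|l_i\alpha_i-(\alpha_i-\sigma_{i-1})|\le\frac{\sigma_{i-1}^2}{p_{i-1}}+\frac{\alpha_iu}2<u .$$
The number $\alpha_i-\sigma_{i-1}$ is a multiple of $2u$ in $(1,2)$, so it equals $\operatorname{fl}(l_i\alpha_i)$. The following subtraction is exact, and $\sigma_i=\sigma_{i-1}+V_i$. The quadratic term, which drives the exact recurrence toward zero, has been rounded away.

By Lemma 3.1 and (3.1), each prefix sum of $V$ has second moment $O(u^2N)$. Apply Chebyshev's inequality at $O(N\sqrt u)$ indices spaced a small multiple of $u^{-1/2}$ apart, and use $|V_i|\lesssim u$ between them. With probability $1-O(u^{3/2}N^2)$, all sums of consecutive $V_i$ have modulus at most $\epsilon/4$. On this event, induction gives $\sigma_i\ge\epsilon/2$ for every $i$.

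It follows that $l_i$ and $\alpha_{i+1}/p_i$ are at most $1-c\epsilon$. Since $u\ll\epsilon$, both substitution recurrences remain contractions, with factor $1-c'\epsilon$, after rounding. Forward substitution produces entries of size $O(h^2/\epsilon)$. Backward substitution produces entries of size $O(h^2/\epsilon^2)$. ∎

For $u^{-1/2}\ll N\ll u^{-2/3}$ and $f\ne0$, the relative error therefore tends to one. In the same range, the estimate $uN^{3/2}$ suggested by zero-mean models tends to zero.

## 5. Concluding remarks

For nondegenerate smooth random coefficients in dimension at least three, round-to-nearest storage supports meshes up to $N\asymp u^{-1}$, which corresponds to condition numbers of order $u^{-2}$. The bias need not be supplied as a model parameter. The mean of the rounding errors contributes only the surface term $S$. The bulk bias comes from their variance and, at the resolution limit, from their spatial correlations.

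The results concern uniform finite-difference grids and entries that are rounded once. The constants in Theorem 3.6 are not explicit. The limit theorems hold in probability and give no rates, and we have not tested numerically how quickly they become accurate. The corresponding limit in two dimensions, where $G$ diverges, is not addressed here.
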